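# Beyond Reward Gaps: Upset Counts Determine the Information in a Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data often arrive as complete rankings of $K$ candidates. Under the Plackett–Luce model, the Fisher information in such a ranking is known to be comparable to a graph built from pairwise score gaps. That comparison loses a factor $K-1$, and its proof uses a sequential likelihood that other ranking models lack.

We determine the Plackett–Luce Fisher operator up to absolute constants, for every group size, score vector and direction. The answer depends only on the noise level and on $K-1$ observable numbers: for each $k$, the expected number of the $k$ weakest candidates that escape the bottom $k$ positions. It yields a closed formula for the weakest identifiable curvature and the number of rankings needed to distinguish any two nearby score vectors.

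The same formula lower-bounds the information in every log-concave random utility model, with a constant independent of the noise law. For Thurstone's Gaussian model it is tight up to one logarithm. A single positional scoring rule attains the bound in all directions at once. In contrast, optimally weighted pairwise win frequencies can lose a factor of order $\log K$ under Plackett–Luce and $K^{1/2-o(1)}$ under Thurstone.

## 1 Introduction

An evaluator that ranks a group of responses reveals their order and nothing else. To choose a group, or to budget for labels, one needs to know how much that order says about the underlying scores. Goswami (2026) studied this question through the Fisher operator $H$ of one Plackett–Luce (PL) ranking and proved
$$\tfrac1{K-1}L_{\rm BT}\preceq H\preceq L_{\rm BT},$$
where $L_{\rm BT}$ is the information in independent comparisons of all pairs. The two sides differ by the group size, so the bound cannot say what a large group contributes. A better analysis of this graph cannot close the gap: two groups with the same $L_{\rm BT}$ can have weakest curvatures that differ by a factor of order $K/\log K$ (Section 5).

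**From reward gaps to upsets.** Sort the candidates by score and cut the list after the $k$ weakest. In a noisy ranking, some of those $k$ finish above the cut. We call them *upsets* and write $\mu_k$ for their expected number. This count reflects the whole group, since a large cluster far below a cut may cross it more often than a single candidate nearby.

**Main result.** Let $\sigma$ be the noise level. Under PL, the Cramér–Rao variance of every contrast $u$ satisfies
$$u^\top H^{+}u\ \asymp\ \underbrace{\sigma^2\sum_{a=1}^K u_a^2}_{\text{candidate noise}}\ +\ \underbrace{\sigma^2\sum_{k=1}^{K-1}\frac{(u_1+\dots+u_k)^2}{\mu_k(1+\mu_k)}}_{\text{cost of seeing only the order}},$$
with absolute constants. The first term would remain if the evaluator reported its noisy utilities. The second is the variance contributed by a random walk along the sorted list, whose steps are large where upsets are rare.

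**Why the result extends beyond PL.** For most noise laws the probability of a ranking is a high-dimensional integral with no closed form. Our lower bound on $H$ never uses this likelihood. We construct a table of points for the $K$ positions and show that the candidates' points already carry the stated information, whenever the noise is log-concave.

**How we establish the result.** A variance inequality compares the points with a graph of overlaps between utility densities. Total positivity of log-concave location families relates that graph to the upset counts. For the upper bound, we compare $H$ with the uncertainty about who occupies each position, and then bound that uncertainty by the same counts. The appendices contain complete proofs.

## 2 Setup: Random Utilities and Upset Geometry

Index the $K\ge2$ candidates so that $r_1\le\dots\le r_K$. Their utilities are $X_a=r_a+\xi_a$. The $\xi_a$ are independent with a common positive log-concave density $f$ on $\mathbb R$ and standard deviation $\sigma$. Gumbel noise gives PL, with resolution $\sqrt6\sigma/\pi$, and Gaussian noise gives Thurstone's model.

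Positions are counted from the bottom: $R_a=\#\{b:X_b\le X_a\}$, and $\omega(j)$ is the candidate in position $j$. Let $P_r$ be the law of $\omega$, let $H$ be its Fisher information for $r$, and let $\gamma=\lambda_2(H)$ be the smallest eigenvalue on $\mathbf 1^\perp$.

We write $A[v]=v^\top Av$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are **absolute**: they do not depend on $K$, $r$ or $f$. Matrices are compared in the Loewner order.

**Definition 2.1 (Upset operator).** For $1\le k<K$, put
$$M_k=\#\{a\le k:R_a>k\},\qquad \mu_k=\mathbb EM_k,\qquad \tau_k=\mu_k(1+\mu_k).$$
Let $T$ be the path Laplacian with $T[h]=\sum_k\tau_k(h_{k+1}-h_k)^2$, and set $W=T(I+T)^{-1}$.

For $v\in\mathbb R^K$ and $u\perp\mathbf 1$,
$$W[v]=\min_h\big\{\|v-h\|^2+T[h]\big\},\qquad W^+[u]=\|u\|^2+\sum_k\frac{(u_1+\dots+u_k)^2}{\tau_k}.\tag{1}$$

**Two auxiliary forms.** Let $Q_{aj}=\Pr(R_a=j)$. The *position variance* is
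$$G=I-QQ^\top,\qquad G[v]=\sum_j\operatorname{Var}(v_{\omega(j)}).$$
The information in the mean of a vector statistic $Y(\omega)$ is
$$\mathcal I_Y(v)=\sup_w\frac{(\partial_v\,\mathbb E\,w^\top Y)^2}{\operatorname{Var}(w^\top Y)},$$
where $\partial_v$ differentiates the scores along $v$ and $0/0=0$. This is the precision of the optimally weighted method of moments based on $Y$. The Cramér–Rao inequality gives $\mathcal I_Y(v)\le H[v]$.

## 3 Plackett–Luce: Upsets Determine the Fisher Operator

**Theorem 3.1 (Upset law).** Under PL, for every $K$ and every $r$,
$$\sigma^2H\ \asymp\ G\ \asymp\ W.$$

Inverting and using (1) gives the formula in the introduction. The theorem also determines every eigenvalue from a tridiagonal matrix: $\sigma^2\lambda_i(H)\asymp\min\{1,\lambda_i(T)\}$.

The proof is the cycle
$$W\ \lesssim\ S\ \lesssim\ \sigma^2\mathcal I_{\phi(R)}\ \le\ \sigma^2H\ \lesssim\ G\ \lesssim\ W,\tag{2}$$
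where $S$ is the overlap graph of Appendix A and $\phi$ is the points table of Section 4. Appendices C, B, E and D prove the four nontrivial steps, in that order. Only $\sigma^2H\lesssim G$ uses the PL likelihood.

**Corollary 3.2 (Weakest direction).** Under PL,
$$\frac1{\sigma^2\gamma}\ \asymp\ \mathcal B:=\max_{1\le i\le j<K}\ \min\{i,K-j\}\sum_{k=i}^j\frac1{\mu_k(1+\mu_k)}.$$

Thus a hardest contrast, up to constants, always compares a bottom segment of the group with a top segment.

**Boundary checks.** At equal scores $\mu_k=k(K-k)/K$, so $\mathcal B\asymp1$, which recovers the known saturation in $K$. For equally spaced scores with range $D$ and spacing at most $\sigma$, the corollary gives $\gamma\asymp1/(\sigma^2+D^2)$ at every group size (Appendix F).

Goswami's controlled example uses resolution one and the scores $(-8,-8,8,8)$ and $(-8,-\frac83,\frac83,8)$. To leading order, $\lambda_2(W)$ equals $3e^{-16}\approx3.38\times10^{-7}$ for the first and $(2-\sqrt2)e^{-16/3}\approx2.83\times10^{-3}$ for the second. Both match the values of $\gamma$ that he reports from exact enumeration.

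The law also holds for perturbations of finite size. Write $d_H^2(P,P')=1-\sum_\omega\sqrt{P(\omega)P'(\omega)}$.

**Corollary 3.3 (Label cost).** Under PL, if $0<W[v]$ and $\|v\|_\infty\le\sigma$, then
$$d_H^2(P_{r-v},P_{r+v})\asymp\min\{1,W[v]/\sigma^2\}.$$
Hence the number of rankings necessary and sufficient to distinguish $r-v$ from $r+v$, with both error probabilities at most $1/4$, is of order $1+\sigma^2/W[v]$.

## 4 Beyond Plackett–Luce: One Points Table Suffices

A positional scoring rule awards $\phi(j)$ points for position $j$. Write $\phi(R)=(\phi(R_a))_{a\le K}$.

**Theorem 4.1 (Universal lower bound).** For every positive log-concave noise density, every $K$ and every $r$, there is an increasing $\phi$ such that, for all $v$,
$$\sigma^2H[v]\ \ge\ \sigma^2\mathcal I_{\phi(R)}(v)\ \gtrsim\ W[v]\ \gtrsim\ G[v].$$

The table depends on the noise and the unordered list of scores, and it does not depend on $v$. Under PL, Theorem 3.1 shows that these $K$ numbers retain a constant fraction of the information in the whole permutation.

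**Theorem 4.2 (Upper bound for smooth noise).** Suppose $V=-\log f$ is $C^2$ with $V''\le L/\sigma^2$, and let $\mu_*=\min_k\mu_k$. Then
$$W\ \lesssim\ \sigma^2H\ \lesssim\ L\log(K/\mu_*)\,W.$$
If also $|V'|\le\sqrt L/\sigma$, the logarithm can be omitted.

Logistic noise therefore obeys the same constant-factor law as PL. Thurstone's model has $L=1$, and there the logarithm cannot be removed: at $K=2$, the usual Gaussian tail estimate gives $\sigma^2H\asymp\log(2/\mu_1)W$.

## 5 What Pairwise Summaries Miss

**Proposition 5.1 (Reward gaps do not determine curvature).** Under PL with resolution one and $K\ge3$, let
$$r^+=(0,\dots,0,\log K),\qquad r^-=(-\log K,0,\dots,0).$$
They have the same $L_{\rm BT}$ up to relabeling, but $\gamma(r^+)\asymp1$ and $\gamma(r^-)\lesssim(\log K)/K$.

Information can also be lost after the rankings are collected. Let $\mathcal I_{\rm pair}=\mathcal I_Y$ for $Y=(\mathbf 1\{R_a>R_b\})_{a\ne b}$. By the delta method, it bounds the asymptotic precision of every locally consistent estimator that is a smooth function of the pairwise win frequencies.

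**Proposition 5.2 (Points can beat all pairwise frequencies).** For each large $K$ there are scores and a direction $v$ with
$$\frac{\mathcal I_{\rm pair}(v)}{\mathcal I_{\phi(R)}(v)}\lesssim\frac1{\log K}\quad\text{under PL},$$
and others with
$$\frac{\mathcal I_{\rm pair}(v)}{\mathcal I_{\phi(R)}(v)}\le K^{-1/2+o(1)}\quad\text{under Thurstone}.$$

In both examples, one candidate occasionally passes many others at once. Pairwise counting treats this single event as many outcomes, which inflates the variance. A points table can discount it.

## 6 Related Work

**Fisher geometry of rankings.** The closest work is Goswami (2026), which poses the arbitrary-score question and gives an exact edge factorization for PL together with the factor-$(K-1)$ comparison. Hajek, Oh and Xu (2014) compute the PL information at equal scores. Their estimation bounds have constants exponential in the score range, and for general noise they prove an oracle lower bound on the error. Han and Xu (2023) treat general hypergraphs, with bounded scores and group sizes in their random-design results. For pairwise data, Chen (2023), Han, Luo and Xu (2026) and Yang and Ma (2026) relate error to the resistance or connectivity of the comparison design. Our resistances arise inside a single ranking.

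**Rank statistics and rank-breaking.** Linear rank statistics are locally optimal at equal scores (Hoeffding, 1951), and Hájek (1968) bounded their variance for arbitrary independent observations. Appendix B proves a bound of that kind in terms of the statistic's own Jacobian. The variational form (1) resembles the Sturm–Liouville description of large-sample information in transformation models (see Bickel and Ritov, 1997). Rank-breaking is studied by Azari Soufiani et al. (2013, 2014) and Khetan and Oh (2016). Proposition 5.2 is compatible with its near-optimality at bounded range (Hajek, Oh and Xu, 2014), and does not cover weights that depend on observed positions. Alovisetti, Mussi and Metelli (2026) study recovery of the order under log-concave noise.

**Borrowed tools.** We use total positivity (Karlin, 1968), the inequality of Efron and Stein (1981), and weighted Hardy inequalities (Muckenhoupt, 1972; Miclo, 1999). Appendix E uses the Bochner identity underlying the method of Helffer and Sjöstrand (1994).

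## 7 Discussion and Conclusion

Up to constants, a PL ranking is as informative as a noisy reading of the scores corrupted by a random walk, and the upset counts set the step sizes. Every log-concave model provides at least the information given by this description.

**What this gives a practitioner.** Choosing the group with the smallest $\mathcal B$ loses only an absolute constant against choosing by exact PL curvature, even among groups of different sizes. Given scores, each $\mu_k$ is a one-dimensional integral of Poisson-binomial probabilities. It can also be measured without scores. For two independent rankings of the group, the expected number of candidates in the bottom $k$ of the first but not the second lies in $[\mu_k/2,2\mu_k]$.

**What this does not establish.** The constants are not optimized, and the noise must be independent across candidates. Corollary 3.3 is a finite-sample testing result, and we prove no finite-sample bound for estimating all scores jointly. Using the points table with unknown scores would require a pilot estimate, which we do not analyze.

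## A Setup Derivations

**Elementary identities.** Since $f>0$ and $f'\in L^1$, every $P_r(\omega)$ is positive and $C^1$ in $r$. Diagonalizing $T$ gives the first formula in (1) and shows that $W^+=I+T^+$ on $\mathbf 1^\perp$. The equation $Th=u$ reads $\tau_k(h_k-h_{k+1})=u_1+\dots+u_k$, which gives the second formula.

The count $M_k$ also equals $\#\{b>k:R_b\le k\}$. Moreover,
$$0<\mu_k\le\min\{k,K-k\},\qquad|\mu_{k+1}-\mu_k|\le1.$$

**Normalization.** A log-concave density satisfies $f(\text{median})\asymp1/\sigma$ (Bobkov, 1999, Proposition 4.1). In Appendices A–D we translate and rescale so that the median is $0$ and $f(0)=1/40$. Then $\sigma\asymp1$.

Let $F$ be the distribution function and $\bar F=1-F$. Write $f_a(x)=f(x-r_a)$, and similarly $F_a$ and $\bar F_a$. Put $\rho_A=\sum_{a\in A}f_a$ and $\rho=\rho_{[K]}$.

**Lemma A.1 (Log-concave noise).**

1. $f\ge F\bar F/20$. On $[-5,\infty)$ we have $F\ge1/4$ and $f\ge\bar F/80$, so $\bar F(x+s)\le e^{-s/80}\bar F(x)$ for $x\ge-5$ and $s\ge0$. The mirror statements hold on $(-\infty,5]$.
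2. For $x\le y$, $F(x)\bar F(y)\le20\sqrt{f(x)f(y)}\,e^{-(y-x)/40}$.
3. For $x\le y\le z\le x+1$, $\rho(y)\le4(\rho(x)+\rho(z))$.
4. For $a<b$ and $x<y$, $f_a(y)f_b(x)\le f_a(x)f_b(y)$. Hence $\rho_B/\rho_A$ is nondecreasing whenever every index in $A$ precedes every index in $B$.

*Proof.* The function $\iota=f\circ F^{-1}$ is positive and concave, because its derivative is $(\log f)'\circ F^{-1}$. As $\iota(1/2)=1/40$, we get $\min\{F,\bar F\}/20\le f\le1/20$, which gives part 1.

For part 2, write $F(x)\bar F(y)$ as $\sqrt{(F\bar F)(x)\,(F\bar F)(y)}$ times the square root of an odds ratio. Then use $(\log(F/\bar F))'\ge1/20$.

Concavity gives $\iota(q)\le(q/p)\iota(p)$ for $p\le q$. Thus $f(y)\le4f(x)$ for $-5\le x\le y$, and symmetrically. Each candidate has $x-r_a\ge-5$ or $z-r_a\le5$, which proves part 3. Part 4 is concavity of $\log f$. ∎

**Counts.** Let $N(x)=\#\{a:X_a\le x\}$ and $\Lambda(x)=\mathbb EN(x)$. Then $\Lambda$ is an increasing bijection from $\mathbb R$ to $(0,K)$, with $\Lambda'=\rho$. Define
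$$m(\Lambda(x))=1+\operatorname{Var}N(x)=1+\sum_aF_a(x)\bar F_a(x),$$
and set $m=1$ outside $(0,K)$. The function $m$ is $1$-Lipschitz, since $|\sum_af_a(1-2F_a)|\le\rho$. Bernstein's inequality gives, for every fixed $p\ge1$,
$$\mathbb E|N(x)-\Lambda(x)|^{2p}\le C_p\,m(\Lambda(x))^p.\tag{3}$$

**The overlap graph.** Define
$$S[v]=\sum_{a<b}(v_a-v_b)^2\int\frac{f_af_b}{1+\rho}\,dx.$$

**Repeated rankings.** Put $p_a=\Pr(R_a\le k)$. Exchanging two utilities and applying Lemma A.1(4) shows that $p_a$ is nonincreasing in $a$. The disagreement count in Section 7 has mean $\sum_ap_a(1-p_a)$, while $\mu_k=\sum_{a\le k}(1-p_a)=\sum_{a>k}p_a$. The mean is therefore at most $2\mu_k$. It is at least $\mu_k/2$ because $p_k\ge1/2$ or $p_{k+1}\le1/2$.

## B Construction and Analysis of the Points Table

We prove $\mathcal I_{\phi(R)}(v)\gtrsim S[v]$. Ideally, passing one rival near utility $x$ would earn $1/(1+\rho(x))$ points. We smooth this choice so that fluctuations of $N(x)$ do not matter.

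Put $y(t)=\int_0^tds/m(s)$ and $Y=y\circ\Lambda$. Then $Y'=\rho/m(\Lambda)$, and $\log m$ is $1$-Lipschitz in the coordinate $y$. For $i\in\mathbb Z$, define
$$I_i=Y^{-1}[i,i+1),\qquad \beta_i=\sup_{x\in I_i}\frac{m(\Lambda(x))}{1+\rho(x)},$$
with $\beta_i=0$ if $I_i$ is empty. Lemma A.1(1) gives $\beta_i\le20$. Set
$$\psi(s)=\sum_i\frac{\beta_i}{(1+|s-i|)^3},\qquad\theta(t)=\frac{\psi(y(t))}{m(t)},\qquad\phi(t)=\int_0^t\theta.$$
Then $0<\psi\le C$ and $\psi(s)\le(1+|s-s'|)^3\psi(s')$. Finally, let
$$\zeta(x)=1+\frac{(N(x)-\Lambda(x))^2}{m(\Lambda(x))}.$$
By (3), each fixed moment of $\zeta(x)$ is bounded by an absolute constant.

**Lemma B.1.** For every $x$:

1. $\theta(\Lambda(x))\ge1/(8(1+\rho(x)))$.
2. $\phi(\Lambda(x+1))-\phi(\Lambda(x))\le C$.
3. If $|t-N(x)|\le2$, then $|\phi(t)-\phi(\Lambda(x))|\le C\zeta(x)$ and
$$c\,\zeta(x)^{-4}\le\frac{\theta(t)}{\theta(\Lambda(x))}\le C\zeta(x)^4.$$

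*Proof.* For part 1, keep only the term of $\psi$ for which $x\in I_i$.

The increment in part 2 equals $\int_{Y(x)}^{Y(x+1)}\psi$. Call $i$ interior if $[i,i+1]\subseteq[Y(x),Y(x+1)]$. The other indices contribute at most $C\sum_{n\ge0}(1+n)^{-2}$ to the integral. It remains to bound the sum of the interior $\beta_i$.

Let $x_0$ minimize $\rho$ on $[x,x+1]$. If $i\ge Y(x_0)+1$ is interior, then $I_{i-1}$ lies between $x_0$ and $I_i$. For $z\in I_i$ and $z'\in I_{i-1}$, Lemma A.1(3) gives $\rho(z')\le8\rho(z)$. Also $m(\Lambda(z'))\ge e^{-2}m(\Lambda(z))$. Hence
$$1=\int_{I_{i-1}}Y'\le8e^2\,|I_{i-1}|\,\frac{\rho(z)}{m(\Lambda(z))},$$
so $\beta_i\le C|I_{i-1}|$. Symmetrically, $\beta_i\le C|I_{i+1}|$ for interior $i\le Y(x_0)-2$. These lengths sum to at most $1$, and at most three interior indices remain.

For part 3, put $t_0=\Lambda(x)$ and $m_0=m(t_0)$, so that $(t-t_0)^2/m_0\le8\zeta(x)$. If $|t-t_0|\le m_0/2$, then $m(t)\asymp m_0$ and $|y(t)-y(t_0)|\le1$. Otherwise $m_0\le2|t-t_0|\le32\zeta(x)$. In both cases $|y(t)-y(t_0)|$, $m(t)/m_0$ and $m_0/m(t)$ are at most $C\zeta(x)$. The stated properties of $\psi$ finish the proof. ∎

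**The mean.** Hold $\phi$ fixed while differentiating in the scores. Let $N^{ab}(x)$ be the count $N(x)$ with $a$ and $b$ omitted, and put
$$\vartheta_{ab}(x)=\phi(N^{ab}(x)+2)-\phi(N^{ab}(x)+1).$$
Conditioning on $X_a$ gives
$$\mathbb E\phi(R_a)=\int f_a(x)\,\mathbb E\big[\phi(N^{ab}(x)+1)+F_b(x)\vartheta_{ab}(x)\big]dx.$$
Its derivative in $r_b$ is $-w_{ab}$, where $w_{ab}=\int f_af_b\,\mathbb E\vartheta_{ab}$. By translation invariance, the Jacobian $J$ of $\mathbb E\phi(R)$ is the Laplacian with weights $w_{ab}$. Lemma B.1 gives
$$w_{ab}\asymp\int f_af_b\,\theta(\Lambda),\qquad J\gtrsim S.\tag{4}$$

**The variance.** Let $Z=v^\top\phi(R)$, and fix all utilities except $X_a$. When $a$ passes $b$, the two exchange adjacent positions. Therefore
$$Z=\text{const}+\sum_{b\ne a}(v_a-v_b)\,\vartheta_{ab}(X_b)\,\mathbf 1\{X_a>X_b\}.$$
For $x\le x'$, the indicators of $X_a>x$ and $X_a>x'$ have covariance $F_a(x)\bar F_a(x')$. Lemma A.1(2) and $2|st|\le s^2+t^2$ give
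$$\operatorname{Var}(Z\mid X_{-a})\le20\sum_{b\ne a}(v_a-v_b)^2f_a(X_b)\,\vartheta_{ab}(X_b)\,\Xi_{ab},$$
where
$$\Xi_{ab}=\sum_{d\ne a}\vartheta_{ad}(X_d)\,e^{-|X_d-X_b|/40}.$$
If $d$ has position $j$ among the candidates other than $a$, then $\vartheta_{ad}(X_d)=\phi(j+1)-\phi(j)$. These terms telescope over any utility interval. Given $X_b=x$, it follows that
$$\Xi_{ab}\le\sum_{n\ge1}e^{-(n-1)/40}\big[\phi(N^{ab}(x+n)+2)-\phi(N^{ab}(x-n)+1)\big].$$
The law of the right side is unaffected by the conditioning. By Lemma B.1(2) and (3), its $n$th bracket has $L^2$ norm at most $Cn$, and $\|\vartheta_{ab}(x)\|_{L^2}\le C\theta(\Lambda(x))$. Cauchy–Schwarz and (4) now give
$$\mathbb E[f_a(X_b)\vartheta_{ab}(X_b)\Xi_{ab}]\le Cw_{ab}.$$
By the Efron–Stein inequality, $\operatorname{Var}Z\le\sum_a\mathbb E\operatorname{Var}(Z\mid X_{-a})\le CJ[v]$. Since $\partial_v\mathbb EZ=J[v]$, we conclude that $\mathcal I_{\phi(R)}(v)\gtrsim J[v]\gtrsim S[v]$. ∎

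## C Proof that the Overlap Graph Dominates the Upset Operator

Fix $v$ and define
$$\bar v=\frac{\sum_af_av_a}{\rho},\qquad\chi=\frac\rho{1+\rho},\qquad \mathcal E(\alpha,\beta)=\int_\alpha^\beta\chi\sum_af_a\,(v_a-\bar v)^2\,dx.$$
Then $S[v]=\mathcal E(-\infty,\infty)$. For disjoint sets $A,B$ and real numbers $g,g'$,
$$(g-g')^2\!\int_\alpha^\beta\!\chi\min\{\rho_A,\rho_B\}\le4\mathcal E(\alpha,\beta)+4\sum_{a\in A}\bar F_a(\alpha)(v_a-g)^2+4\sum_{b\in B}F_b(\beta)(v_b-g')^2.\tag{5}$$
To see this, use $(g-g')^2\le2(\bar v-g)^2+2(\bar v-g')^2$. Then integrate
$$\rho_A(\bar v-g)^2\le2\sum_{a\in A}f_a\big[(v_a-\bar v)^2+(v_a-g)^2\big]$$
and its analogue for $B$ against $\chi\le1$.

**Lemma C.1 (Anchors).** For every integer $z$ of the form $\lfloor r_d\rfloor$, there is a number $g_z$ with
$$\sum_aF_a(z)\bar F_a(z)(v_a-g_z)^2\lesssim\mathcal E(z-2,z+2).$$

*Proof.* Write $\mathcal E=\mathcal E(z-2,z+2)$. Candidate $d$ ensures $\chi\ge c$ on this interval. Let $A=\{a:r_a\le z\}$ and let $B$ be its complement. Let $g^-$ and $g^+$ be the averages of $\bar v$ over $[z-2,z-1]$ and $[z+1,z+2]$.

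On the first interval $f_a\ge c\bar F_a(z-1)$ for $a\in A$. On the second, $f_b\ge cF_b(z+1)$ for $b\in B$. Jensen's inequality gives
$$\sum_{a\in A}\bar F_a(z-1)(v_a-g^-)^2+\sum_{b\in B}F_b(z+1)(v_b-g^+)^2\lesssim\mathcal E.$$
By (5), $(g^+-g^-)^2\int_{z-1}^{z+1}\min\{\rho_A,\rho_B\}\lesssim\mathcal E$.

Suppose $\rho_A(z)\le\rho_B(z)$. Lemma A.1(4) gives $\rho_A\le\rho_B$ on $[z,\infty)$, so the last integral is at least $\int_z^{z+1}\rho_A\ge c\sum_A\bar F_a(z)$. Hence $\sum_A\bar F_a(z)(v_a-g^+)^2\lesssim\mathcal E$, and $g_z=g^+$ works. In the opposite case, $g_z=g^-$ works by symmetry. ∎

**Lemma C.2 (Links).** Let $a<b$ with $\alpha=\lfloor r_a\rfloor<\beta=\lfloor r_b\rfloor$. Then
$$\big(\mu_a-(b-a-1)\big)(g_\alpha-g_\beta)^2\le C\,\mathcal E(\alpha-2,\beta+2).$$

*Proof.* Let $A=\{1,\dots,a\}$ and $B=\{b,\dots,K\}$, and put
$$\Gamma=\sum_{d\in A}\bar F_d(\beta)+\sum_{d\in B}F_d(\alpha)+\int_\alpha^\beta\chi\min\{\rho_A,\rho_B\}.$$
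On $[\alpha,\beta]$ we have $F_d\ge1/4$ for $d\in A$ and $\bar F_d\ge1/4$ for $d\in B$. For both $z=\alpha$ and $z=\beta$, Lemma C.1 therefore gives
$$\sum_{d\in A}\bar F_d(z)(v_d-g_z)^2+\sum_{d\in B}F_d(z)(v_d-g_z)^2\lesssim\mathcal E(\alpha-2,\beta+2).$$
Apply $(g_\alpha-g_\beta)^2\le2(v_d-g_\alpha)^2+2(v_d-g_\beta)^2$ to the first two terms of $\Gamma$, and (5) to the third. This yields
$$\Gamma\,(g_\alpha-g_\beta)^2\lesssim\mathcal E(\alpha-2,\beta+2).$$

Match the $M_a$ candidates that cross cut $a$ upward with those that cross it downward. At least $M_a-(b-a-1)$ of these disjoint pairs lie in $A\times B$. In each pair, the member of $A$ has the larger utility.

By Lemma A.1(4), choose $x_0\in[\alpha,\beta]$ with $\rho_B\le\rho_A$ on $[\alpha,x_0)$ and $\rho_A\le\rho_B$ on $(x_0,\beta]$. In each pair, the member of $A$ lies above $x_0$ or the member of $B$ lies below it. Thus
$$\mu_a-(b-a-1)\le\int_{x_0}^\infty\!\rho_A(x)\Pr\big(\min_BX<x\big)dx+\int_{-\infty}^{x_0}\!\rho_B(x)\Pr\big(\max_AX>x\big)dx.$$
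On $[\alpha,\beta]$, a union bound and Lemma A.1(1) bound both probabilities by $\min\{1,80\rho\}\le C\chi$. Elsewhere we bound them by $1$. The right side is then at most $C\Gamma$. ∎

**Proof that $W\lesssim S$.** Put $\hat g_a=g_{\lfloor r_a\rfloor}$. Candidate $a$ has weight at least $1/16$ in Lemma C.1 at $z=\lfloor r_a\rfloor$. Summing over these integers gives $\|v-\hat g\|^2\lesssim S[v]$.

Set $n_0=1$ and $n_{i+1}=n_i+\lceil\mu_{n_i}/4\rceil$. Since $0<\mu_k\le K-k$, this sequence reaches $K$ exactly. Let $h$ interpolate $\hat g$ linearly between the $n_i$, and let $o_i$ be the oscillation of $\hat g$ on $\{n_i,\dots,n_{i+1}\}$.

This block has fewer than $\mu_{n_i}/4$ interior points and has length of order $1+\mu_{n_i}$. Its cuts satisfy $\mu_k\le\frac54\mu_{n_i}$. Consequently
$$\|\hat g-h\|^2+T[h]\lesssim\sum_i\mu_{n_i}o_i^2.$$
If $o_i>0$, choose $a<b$ in the block attaining it. The floors $\alpha_i<\beta_i$ of their scores are distinct, and
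$$\mu_a-(b-a-1)\ge\mu_{n_i}-(b-n_i-1)\ge\tfrac34\mu_{n_i}.$$
Lemma C.2 gives $\mu_{n_i}o_i^2\lesssim\mathcal E(\alpha_i-2,\beta_i+2)$. The intervals $[\alpha_i,\beta_i]$ have disjoint interiors and length at least $1$, so their enlargements have bounded overlap. Summing and using (1),
$$W[v]\le\|v-h\|^2+T[h]\lesssim S[v].\qquad∎$$

## D Proof that Upsets Control the Position Variance

Since $G\preceq I$, we have $G[v]\le2\|v-h\|^2+2G[h]$. Also
$$G[h]\le\mathcal D(h):=\mathbb E\sum_a(h_a-h_{R_a})^2.$$
By (1), it suffices to prove $\mathcal D(h)\lesssim T[h]$.

Write $\delta_k=h_{k+1}-h_k$. For any nonnegative matrix $P$,
$$\sum_{a,j}P_{aj}(h_a-h_j)^2=\sum_{k,l}P\langle k,l\rangle\,\delta_k\delta_l,\tag{6}$$
where $P\langle k,l\rangle$ is the mass of pairs $(a,j)$ separated by both cuts $k$ and $l$.

Call a cut *sparse* if $\mu_k\le1/20$ and *dense* otherwise. Split $h$ into two summands whose increments are supported on the two kinds of cut. Since $\mathcal D$ is a positive semidefinite form, we may treat the summands separately.

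### D.1 Sparse cuts

If $X_{k+1}\le r_{k+1}<X_a$ for some $a\le k$, then $M_k\ge1$. Hence
$$\mu_k\ge\tfrac12\Big(1-\exp\Big(-\sum_{a\le k}\bar F_a(r_{k+1})\Big)\Big).$$
At a sparse cut, this inequality and its mirror image give
$$\sum_{a\le k}\bar F_a(r_{k+1})\le3\mu_k,\qquad\sum_{b>k}F_b(r_k)\le3\mu_k.$$
As $3\mu_k<1/4$, we also have $r_{k+1}-r_k>5$.

Let $k<l$ be sparse, and put $D=r_l-r_{k+1}$. Candidates $a\le k$ that finish above cut $l$ can be matched to distinct candidates $b>l$ with smaller utility. For any $z$, each such pair has $X_a>z$ or $X_b\le z$. The same argument applies to candidates $b>l$ that finish below cut $k$. Taking $z=r_{k+1}+s$ and using Lemma A.1(1),
$$Q\langle k,l\rangle\le6\mu_ke^{-s/80}+6\mu_le^{-(D-s)/80}\qquad(0\le s\le D).$$
If some $s\in[0,D]$ makes the two terms equal, use that $s$. Otherwise $\min\{\mu_k,\mu_l\}\le e^{-D/80}\max\{\mu_k,\mu_l\}$, and we use $Q\langle k,l\rangle\le2\min\{\mu_k,\mu_l\}$. Either way,
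$$Q\langle k,l\rangle\le12\sqrt{\mu_k\mu_l}\,e^{-D/160}.$$
The distance $D$ is at least five times the number of sparse cuts strictly between $k$ and $l$. Also $Q\langle k,k\rangle=2\mu_k$. Summing the geometric series in (6) gives $\mathcal D(h)\lesssim\sum_k\mu_k\delta_k^2\le T[h]$.

### D.2 Dense cuts

Here $(1+\mu_k)^2\le21\tau_k$, so it suffices to prove
$$\mathcal D(h)\lesssim\sum_k(1+\mu_k)^2\delta_k^2.\tag{7}$$

Let $x_k=\Lambda^{-1}(k)$ and $\tilde R_a=\lceil\Lambda(X_a)\rceil$. The matrix $\tilde Q_{aj}=\Pr(\tilde R_a=j)$ is doubly stochastic. By Lemma A.1(4), its $2\times2$ minors are nonnegative, and they remain so when consecutive rows or columns are merged.

The independent counts
$$U=\#\{a\le k:X_a>x_k\},\qquad U'=\#\{b>k:X_b\le x_k\}$$
have a common mean $\nu_k>0$ and variances at most $\nu_k$. Comparing the $k$th order statistic with $x_k$ shows that $M_k\ge\min\{U,U'\}$. Hence $\mu_k\ge\nu_k-\sqrt{\nu_k/2}$, and
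$$m(k)\le1+2\nu_k\lesssim1+\mu_k.\tag{8}$$

**From $a$ to $\tilde R_a$.** For $k\le l$, define
$$\nu_{kl}=\sum_{a\le k,\ j>l}\tilde Q_{aj}\le\min\{\nu_k,\nu_l\},\qquad\kappa_{kl}=\frac{\nu_{kl}}{\sqrt{\nu_k\nu_l}}.$$
For $k<n<l$, merge the rows $[1,k]$ and $(k,n]$, and the columns $(n,l]$ and $(l,K]$, into a matrix $\left(\begin{smallmatrix}p&q\\p'&q'\end{smallmatrix}\right)$. Then
$$\nu_{kn}\nu_{nl}-\nu_{kl}\nu_n=(p+q)(q+q')-q(p+q+p'+q')=pq'-qp'\ge0.$$
Thus $\kappa_{kl}\le\kappa_{kn}\kappa_{nl}$.

We claim that $\kappa_{kl}\le2^{-1/2}$ whenever $l-k\ge6\nu_k$ or $\nu_l\le\nu_k/2$. This is immediate unless $\nu_l/\nu_k\in(1/2,2)$. In that case $l-k\ge6\nu_k$, so the mass of $\tilde Q$ on $(k,l]^2$ is at least $l-k-\nu_k-\nu_l\ge3\nu_k$. The minor with rows $[1,k],(k,l]$ and columns $(k,l],(l,K]$ gives $3\nu_k\nu_{kl}\le\nu_k\nu_l$. Hence $\kappa_{kl}\le\sqrt2/3$, proving the claim.

Put $d(k,l)=\sum_{k\le n<l}(1+\nu_n)^{-1}$, and extend $d$ and $\nu_{kl}$ symmetrically. From a cut $k$, step to the first later cut satisfying a condition of the claim. Such a step, or any initial part of it, has $d$-length at most $(6\nu_k+1)/(1+\nu_k/2)\le12$. Iterating gives $\kappa_{kl}\le Ce^{-c\,d(k,l)}$. By the arithmetic–geometric mean inequality,
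$$\sum_{k,l}\nu_{kl}|\delta_k\delta_l|\le C\sum_k(1+\nu_k)^2\delta_k^2\sum_l\frac{e^{-c\,d(k,l)}}{1+\nu_l}\lesssim\sum_k(1+\nu_k)^2\delta_k^2.$$
The inner sum is bounded because it is a Riemann sum for $\int e^{-c|s|}ds$ with mesh at most $1$. The same argument for $\tilde Q^\top$ handles downward crossings. By (6) and (8), $\mathbb E\sum_a(h_a-h_{\tilde R_a})^2$ satisfies the bound in (7).

**From $\tilde R_a$ to $R_a$.** For $k\le l$, the expected number of candidates for which both cuts separate $R_a$ from $\tilde R_a$ is
$$\eta_{kl}=\mathbb E(k-N(x_l))_++\mathbb E(N(x_k)-l)_+.$$
Extend $\eta$ symmetrically, fix a row $k$, and put $n=|l-k|$. By (3) and the Lipschitz property of $m$, both terms have the form $\mathbb E(Z-n)_+$ with $\mathbb EZ^6\le C(m(k)+n)^3$.

Thus $\eta_{kl}\le C\sqrt{m(k)}$ for $n\le m(k)$. For $n>m(k)$, the bound $(Z-n)_+\le Z^6/n^5$ gives $\eta_{kl}\le C/n^2$. Row $k$ therefore sums to at most $Cm(k)^2$, and (6) gives
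$$\mathbb E\sum_a(h_{\tilde R_a}-h_{R_a})^2\lesssim\sum_km(k)^2\delta_k^2.$$
With (8), this proves (7), and hence $G\lesssim W$. Appendices B–D together prove Theorem 4.1. ∎

## E Proofs of the Upper Bounds

**Proof of Theorem 3.1.** Rescale PL to resolution one. The derivative of the log-likelihood along $v$ is
$$\sum_j\Big(v_{\omega(j)}-\mathbb E\big[v_{\omega(j)}\mid\omega(j+1),\dots,\omega(K)\big]\Big).$$
Its terms are martingale differences, read from the top position down. Hence
$$H[v]=\mathbb E\sum_js_j,\qquad s_j=\operatorname{Var}\big(v_{\omega(j)}\mid\omega(j+1),\dots,\omega(K)\big).\tag{9}$$
Since $\mathbb Es_j\le\operatorname{Var}(v_{\omega(j)})$, we have $H\preceq G$. This closes the cycle (2). ∎

**Proof of Theorem 4.2.** Rescale so that $\sigma=1$, and take $v\perp\mathbf 1$. Let $p(x)=\prod_af_a(x_a)$. For a smooth vector field $u$ that is bounded together with its derivatives, put $\nabla^*u=-\operatorname{div}(pu)/p$. Two integrations by parts give the Bochner identity
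$$\mathbb E(\nabla^*u)^2=\mathbb E\Big[\sum_aV''(\xi_a)u_a^2+\sum_{a,b}\partial_au_b\,\partial_bu_a\Big].$$

The derivative of $\log P_r(\omega)$ along $v$ is $\mathbb E[\nabla^*v\mid\omega]$. Suppose a field $g$ satisfies $g_a=g_b$ whenever $x_a=x_b$. It is then tangent to the boundary of every ranking region, so the divergence theorem gives $\mathbb E[\nabla^*g\mid\omega]=0$. By conditional Jensen,
$$H[v]\le\mathbb E\big(\nabla^*(v-g)\big)^2\le\mathbb E\Big[L\|v-g\|^2+\sum_{a,b}(\partial_bg_a)^2\Big].$$

For $\lambda\ge\sqrt L$, choose
$$n_a=\sum_b\operatorname{sech}(4\lambda(x_a-x_b)),\qquad\pi_{ab}=\frac{\operatorname{sech}(4\lambda(x_a-x_b))}{n_a},\qquad g_a=\sum_b\pi_{ab}v_b,$$
where the sums include $b=a$. This field has the required property. For $b\ne a$ we have $|\partial_bg_a|\le4\lambda\pi_{ab}|v_b-g_a|$, and $\partial_ag_a=-\sum_{b\ne a}\partial_bg_a$. Cauchy–Schwarz gives
$$H[v]\le65\lambda^2\,\mathbb E\sum_{a,b}\pi_{ab}(v_a-v_b)^2.\tag{10}$$

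Reindex $\pi$ and $n$ by positions, so that they depend only on the order statistics. Put $d_{ij}=|X_{(i)}-X_{(j)}|$ and $h_j=\mathbb Ev_{\omega(j)}$. The positions in any utility interval of length $1/\lambda$ have $\sum_i1/n_i\le\cosh4$. For every $j$, it follows that
$$\sum_i\pi_{ij}e^{3\lambda d_{ij}}\le2\sum_i\frac{e^{-\lambda d_{ij}}}{n_i}\le C.\tag{11}$$

Let $E$ be the event $\max_a|V'(\xi_a)|\le\lambda$. On $E$, if $d_{ij}\le\lambda/L$, exchanging the utilities in positions $i$ and $j$ increases $-\log p$ by at most $2\lambda d_{ij}+Ld_{ij}^2\le3\lambda d_{ij}$. This change of variables gives
$$\mathbb E\big[\pi_{ij}(v_{\omega(i)}-h_j)^2;\,E,\ d_{ij}\le\lambda/L\big]\le\mathbb E\big[\pi_{ij}e^{3\lambda d_{ij}}(v_{\omega(j)}-h_j)^2\big].$$
Now use $(v_{\omega(i)}-v_{\omega(j)})^2\le2(v_{\omega(i)}-h_j)^2+2(v_{\omega(j)}-h_j)^2$ and (11). These pairs contribute at most $CG[v]$ to the expectation in (10).

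For the remaining terms, let $M(s)=\mathbb Ee^{sV'(\xi)}$, which is finite because $V'^2\le2L(V-\min V)$. Integration by parts gives $M'(s)=s\,\mathbb E[V''e^{sV'}]$, so $M(s)\le e^{Ls^2/2}$. Thus $\Pr(E^c)\le2Ke^{-\lambda^2/2L}$. Pairs with $d_{ij}>\lambda/L$ have $\pi_{ij}\le2e^{-4\lambda^2/L}$. Since $\sum_{a,b}(v_a-v_b)^2=2K\|v\|^2$,
$$H[v]\lesssim\lambda^2\big(G[v]+K^2e^{-\lambda^2/2L}\|v\|^2\big).$$
By (1), $W[v]\ge\mu_*\|v\|^2/(2K^2)$. Take $\lambda^2=2L\log(K^4/\mu_*)$ and use $G\lesssim W$.

If $|V'|\le\sqrt L$, take $\lambda=\sqrt L$. Every exchange then increases $-\log p$ by at most $2\lambda d_{ij}$, so there are no remaining terms. ∎

## F Proofs of the Corollaries

**Proof of Corollary 3.2.** We have $1/\lambda_2(W)=1+1/\lambda_2(T)$ and $\mathcal B\ge1/\tau_1\ge1/2$. It suffices to show $1/\lambda_2(T)\asymp\mathcal B$.

For $i\le j$, take $u=\mathbf 1_{[1,i]}/i-\mathbf 1_{(j,K]}/(K-j)$. Its partial sums equal $1$ on $[i,j]$, and $\|u\|^2\le2/\min\{i,K-j\}$. Hence $1/\lambda_2(T)\ge\mathcal B/2$.

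Conversely, the discrete Hardy inequality (Muckenhoupt, 1972; Miclo, 1999) states that
$$\sum_{a<n}(h_a-h_n)^2\le4\max_{i<n}\Big(i\sum_{k=i}^{n-1}\frac1{\tau_k}\Big)\sum_{k<n}\tau_k(h_{k+1}-h_k)^2.$$
Apply it and its mirror image at $n=\lceil K/2\rceil$. Both maxima are at most $\mathcal B$, so $1/\lambda_2(T)\le4\mathcal B$. ∎

**Equally spaced scores.** Let the spacing be $\sigma/n$ with $n\ge1$, and center the noise at its median. Then
$$M_k\le\#\{a\le k:X_a>r_k\}+\#\{b>k:X_b\le r_k\},$$
and the right side has mean $O(n)$. For $i\le\min\{k,K-k,n\}$, the disjoint pairs $(k+1-i,k+i)$ are each inverted with probability at least $c$. Every inverted pair contains a candidate that crosses cut $k$. Thus $\mu_k\asymp\min\{k,K-k,n\}$, and $\mathcal B\asymp1+(K/n)^2\asymp1+D^2/\sigma^2$.

**Proof of Corollary 3.3.** Rescale to resolution one, so that $\|v\|_\infty\le2$. Let $\mathbb E_j$ average over the candidate chosen for position $j$ under $P_r$, given the higher positions. The PL product formula gives
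$$\sqrt{P_{r-v}(\omega)P_{r+v}(\omega)}=P_r(\omega)\prod_j\big(\mathbb E_je^{v}\;\mathbb E_je^{-v}\big)^{-1/2}.$$
Each product $\mathbb E_je^{v}\,\mathbb E_je^{-v}$ is the mean of $\cosh(v_a-v_b)$ over two independent choices. Its logarithm is therefore of order $s_j$, with $s_j$ as in (9). Setting $A=\sum_js_j$, we obtain
$$d_H^2\asymp\mathbb E\min\{1,A\},\qquad\mathbb EA=H[v].$$

Given the positions above $j$, the conditional mean of $\sum_{i\le j}s_i$ is the information along $v$ in a PL ranking of the remaining set. For any fixed set, that ranking is a function of a full ranking, so its information is at most $H[v]$. Therefore
$$\mathbb EA^2\le2\,\mathbb E\sum_js_j\sum_{i\le j}s_i\le2H[v]^2.$$
The Paley–Zygmund inequality gives $\Pr(A\ge H[v]/2)\ge1/8$. Hence $d_H^2\asymp\min\{1,H[v]\}$, and Theorem 3.1 applies. The sample count follows from multiplicativity of $1-d_H^2$ and the inequalities $d_H^2\le d_{\rm TV}\le\sqrt2\,d_H$. ∎

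## G Proofs of the Pairwise Separations

**Proof of Proposition 5.1.** The weights of $L_{\rm BT}$ depend only on absolute score gaps, so the two graphs agree up to relabeling.

For $r^+$, the uniform order of the tied candidates gives $\mu_k\ge k(K-1-k)/(K-1)$ for $k\le K-2$. Also $\mu_{K-1}=(K-1)/(2K-1)$. Thus $\mu_k\gtrsim\min\{k,K-k\}$ and $\mathcal B\asymp1$.

For $r^-$,
$$\mu_1=1-\prod_{j=1}^{K-1}\frac j{j+1/K}\asymp\frac{\log K}K,$$
so $\mathcal B\gtrsim K/\log K$. Apply Corollary 3.2. ∎

**Proof of Proposition 5.2.** Both examples have $K-1$ tied candidates and one exceptional candidate. Let $v$ be the latter's coordinate vector, and let $\mu\le1$ be the upset count of its adjacent cut. Keeping that cut and its two endpoints in (1) gives $W[v]\ge1/(2+1/\mu)\ge\mu/3$. By Theorem 4.1, $\mathcal I_{\phi(R)}(v)\gtrsim\mu$.

Average any linear combination of pairwise outcomes over permutations of the tied candidates. This preserves the derivative of its mean along $v$ and does not increase its variance. The result is an affine function of the exceptional candidate's position, so that position attains $\mathcal I_{\rm pair}(v)$.

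*Plackett–Luce.* Use $r^-$ and put $Z=R_1-1$. Then $\mathbb EZ<1$, $|\partial_v\mathbb EZ|<1$, and
$$\operatorname{Var}Z\ge\mathbb EZ(Z-1)=\frac{(K-1)(K-2)}{2K+1}.$$
Hence $\mathcal I_{\rm pair}(v)\lesssim1/K$, while $\mu\asymp(\log K)/K$.

*Thurstone.* Use standard Gaussian noise with tail function $\bar\Phi$. Put $s=\sqrt{2\log K}$, $\Delta=3s/2$ and $r=(0,\dots,0,\Delta)$. Then
$$\mu\ge\Pr(X_K<s-1)\Pr\big(\max_{a<K}X_a>s-1\big)=K^{-1/4+o(1)}.$$
The fraction $Z$ of rivals that beat candidate $K$ has conditional mean $\bar\Phi(X_K)$. Both $\mathbb EZ=\bar\Phi(\Delta/\sqrt2)$ and $|\partial_v\mathbb EZ|$ are at most $e^{-\Delta^2/4}$. On the other hand,
$$\mathbb EZ^2\ge\bar\Phi(\Delta/3)^2\Pr(X_K\le\Delta/3)=e^{-\Delta^2/3+o(\Delta^2)},$$
which dominates $(\mathbb EZ)^2$. Therefore
$$\mathcal I_{\rm pair}(v)\le e^{-\Delta^2/6+o(\Delta^2)}=K^{-3/4+o(1)}.$$
Dividing by the lower bound on $\mu$ completes the proof. ∎
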